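# Two Excitatory Spiking Neurons Simulate Every Turing Machine in Real Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how small a network of spiking neurons can be and still simulate arbitrary Turing machines. We show that two neurons joined by three excitatory synapses suffice, and that the simulation runs in real time. One neuron is a pacemaker that replays a fixed finite spike train. The other receives this train together with a weak delayed copy of its own output. The result holds for every continuous piecewise linear EPSP with a single highest point, provided that a neuron recovers from a firing in less time than an EPSP lasts. It extends to register machines with rational linear operations and exact comparisons. Both numbers are optimal: for the triangular EPSP, every neuron in a network with at most two synapses becomes silent or periodic after the input has ended.

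## 1 Introduction and Basic Definitions

Maass, 1996, proved that finite networks of spiking neurons can simulate Turing machines in real time. Among the simplest networks in his article is the oscillator of his Figure 4(a), a neuron that excites itself. Oscillators serve there as pacemaker and as storage. All processing is done by further modules for synchronization, comparison, multiplication and boolean logic, and these rely on inhibition.

We ask what remains if all those modules are removed. We keep the pacemaker, one other oscillator, and an excitatory synapse from the first to the second. It turns out that this network still simulates every multitape Turing machine in real time. Maass does not count the neurons in his construction, and we know of no earlier universal network in his model that is minimal or purely excitatory.

Small universal networks have been studied in other models. For analog nets, the 886 neurons of Siegelmann and Sontag, 1995, were reduced to 25 by Indyk, 1995. Siegelmann and Margenstern, 1999, use nine neurons of a richer type, and Šíma, 2020, adds three analog neurons to a binary network. Neary, 2009, simulates one-tape machines in linear time by a spiking neural P system with ten neurons, each of which carries its own list of rules. These counts are not directly comparable with ours, since a synapse with a long delay holds many spikes.

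Our method is closer to work on delayed feedback. Foss et al., 1996, showed that a delayed neural loop can store spike patterns. Appeltant et al., 2011, treat the time slots of one delay line as virtual neurons. Stelzer et al., 2021, emulate deep networks in this way, using many delay loops with externally modulated gains. We also use virtual neurons, but their wiring has to come from a single feedback synapse of constant weight. From Maass we take the idea that linear segments of EPSP's act linearly on firing times. The role of such segments is studied further by Maass and Ruf, 1999.

**Definition of a Spiking Neuron Network (SNN).** *We use the model of Maass, 1996, in continuous time. An SNN is a finite directed graph, in which loops are allowed and parallel edges are not. Each edge $\langle u,v\rangle$ has a weight $w_{u,v}$ and a delay $\Delta_{u,v}\ge0$. The firing times of the input neurons are given. Any other neuron $v$ has the potential*

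$$P_v(t)=\sum_{\langle u,v\rangle}\ \sum_{s\in F_u} w_{u,v}\,\varepsilon(t-s-\Delta_{u,v}),$$

*where $F_u$ is the set of firing times of $u$, and the response function $\varepsilon$ (the EPSP) vanishes on $(-\infty,0]$. The first firing of $v$ occurs at $\inf\{t:P_v(t)\ge\Theta(0)\}$, where $\Theta$ is the threshold function. After a firing at $s$, the next one occurs at $\inf\{t>s:P_v(t)\ge\Theta(t-s)\}$.*

We call the input neurons and their edges *input lines*, and do not count them as neurons or synapses.

**Definition of the Oscillator Pair.** *The oscillator pair has neurons $u,v$ and synapses $\langle u,u\rangle,\langle u,v\rangle,\langle v,v\rangle$. A program line leads to $u$ and a data line leads to $v$. The output neuron is $v$. Both lines have weight 1 and delay 1, and $w_{u,u}=\Delta_{u,v}=1$.*

**Definition of a Linear Machine.** *A linear machine has finitely many states, a register vector $r\in\mathbf R^k$ with a given initial value, and finitely many rational linear forms $f_i$. In each step it sees its state, one input bit, and the signs of the numbers $f_i(r)$. These determine the next state, an output bit, and a rational matrix that is applied to $r$.*

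Linear machines simulate multitape Turing machines with a constant number of steps per step. One replaces each tape by two stacks and represents a stack $b_1b_2\ldots$ by two registers with

$$r_1/r_2=\sum_i(2b_i+1)4^{-i},\qquad r_2>0,$$

following the code of Siegelmann and Sontag, 1995. The stack is empty if and only if $r_1=0$, and its top bit is 1 if and only if $2r_1-r_2>0$. Pushing $b$ replaces $r_1$ by $(r_1+(2b+1)r_2)/4$, and popping reverses this. Linear machines also include Maass's N-RAM's with rational multipliers and boolean output, since additive constants can be kept in registers.

**Input- and Output-Conventions.** An SNN *simulates a linear machine in real time* if there are a period $\Pi>0$, a time $t_{in}$, an interval $J$ of positive length, and finite initial spike trains on the input lines, with the following property. Let $i_0,i_1,\ldots$ be any input bits and $o_0,o_1,\ldots$ the resulting output bits. If the data line carries an additional spike at $t_{in}+j\Pi$ exactly when $i_j=1$, then the output neuron fires in $J+j\Pi$ exactly when $o_j=1$.

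Because of the refractory period, each step costs a bounded number of spikes. Hence this is a real-time simulation in Maass's sense. We call the initial train on the program line the *program*.

**Notation.** We write $\xi_+=\max(\xi,0)$. The bracket $[C]$ is 1 if the condition $C$ holds, and 0 otherwise.

**Structure of this Article.** Section 2 contains the simulation, and section 3 shows that no smaller network will do. Section 4 gives two variations. Section 5 discusses the scope of the results.

## 2 Simulation of Turing Machines by the Oscillator Pair

We scale time so that an EPSP has length 2, and scale weights and potentials so that its height and the resting threshold are both 1. Our **basic assumptions** are as follows.

1. There are $0<\tau_{ref}<\tau_{end}<2$ such that $\Theta=\infty$ on $(0,\tau_{ref})$ and $\Theta=1$ on $\{0\}\cup[\tau_{end},\infty)$. Everywhere $\Theta\ge1$.
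2. The function $\varepsilon\ge0$ is Lipschitz, vanishes outside $(0,2)$, and attains its maximum 1 at exactly one point $p$.
3. There are $A,B,S,S'>0$ such that for all small $x\ge0$
$$\varepsilon(x)=Ax,\quad \varepsilon(2-x)=Bx,\quad \varepsilon(p-x)=1-Sx,\quad \varepsilon(p+x)=1-S'x .$$

After scaling, conditions 2 and 3 hold for every continuous piecewise linear EPSP with a single highest point. These assumptions on $\varepsilon$ and $\Theta$ are stronger than those of Maass, whose linear segments may lie anywhere. As in his section 4, we also permit long delays, and weights for which one EPSP reaches the threshold.

**Theorem 2.1** *Let $\varepsilon$ and $\Theta$ satisfy the basic assumptions. There are weights $w_{u,v},w_{v,v}\in(0,1)$, depending only on $\varepsilon$ and $\Theta$, with the following property. For every linear machine there are delays $\Delta_{u,u},\Delta_{v,v}$ and a program with which the oscillator pair simulates that machine in real time. In particular the oscillator pair can simulate every multitape Turing machine in real time.*

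*The weight $w_{v,v}$ can be chosen arbitrarily small.*

The **proof** occupies subsections 2.1 to 2.7. Each spike of $u$ brings $v$ almost to its threshold. Whether and exactly when $v$ fires then depends on the echo of its own earlier spikes at that moment. The program thus selects the points at which the echo is sampled, and different parts of an EPSP yield different gates. All linear gates attenuate their inputs. We therefore represent vectors only up to a common positive factor, which does not affect the signs that a linear machine tests.

### 2.1 Constants and the Pacemaker

Fix $\rho\in(0,1/100)$ so small that the formulas in condition 3 hold for $0\le x\le6\rho$ and

$$12\rho<p<2-12\rho,\qquad \tau_{end}\le2-6\rho,\qquad 6\rho(A+B+S+S')\le1/2 .$$

Put

$$h=1-2\rho,\qquad \kappa=\tfrac12\rho\min(A,B),\qquad \delta=\min\Big(\frac{\kappa}{4B},\frac{\tau_{ref}}3\Big)\le\frac\rho8 .$$

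Call a set of times *sparse* if its gaps are at least $2-5\rho$. Consider a sum of translates of $\varepsilon$ whose peaks form a sparse set. Only consecutive terms overlap, on intervals of length at most $5\rho$, and there the sum is at most $1/2$. Within distance $\delta$ of a peak only one term is nonzero. Hence the sum is at most 1, with equality exactly at the peaks. At distance at least $\delta$ from all peaks it is at most some constant $m_0<1$.

A neuron whose potential is such a sum fires exactly at the peaks. We set $\Delta_{u,u}=\Pi-p$. It follows by induction that $u$ produces any desired sparse $\Pi$-periodic spike train, once the program line has supplied the first period, $1+p$ time units in advance.

### 2.2 Rows, Sites and the Firing Equation

For a parameter $\omega>0$ we set

$$w_{v,v}=\omega,\qquad w_{u,v}=1-\kappa\omega,\qquad \lambda=\frac{\omega}{(1-\kappa\omega)S}.$$

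Let $\Lambda$ be a Lipschitz constant of $\varepsilon$. We take $\omega$ so small that

$$\omega<1-m_0,\qquad 2\Lambda\omega<(1-\kappa\omega)\min(S,S'),\qquad \lambda\le\delta,\qquad \lambda\max(B,S')\le1/2 .$$

Every sufficiently small $\lambda>0$ arises in this way. We will fix its value in subsection 2.5.

Let $\Delta_{v,v}=L-1$ for a large number $L$. A *layout* is a sequence of *rows*. Each row is a finite set of *sites* in $(6,L-6)$ with gaps at least $2h$. The site $z$ of row $n$ stands for the time $nL+z$, and a firing at $nL+z+\zeta$ has *offset* $\zeta$ at this site. The *parents* of $z$ are the sites $x$ of the preceding row with $|x-z|<1+\rho$.

If $v$ fires at sites $x$ of one row with offsets $\xi_x$, then its self-synapse contributes $\omega X(t)$ at position $t$ of the next row, where

$$X(t)=\sum_x\varepsilon(t-x-\xi_x+1).$$

We call $z-x+1$ the *age* of the parent $x$ at $z$. For offsets of size at most $\delta$, only the parents of $z$ contribute to $X$ within distance $2\delta$ of $z$.

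There are two kinds of sites. At a *gate* $z$, the pacemaker delivers an EPSP that peaks at a position $y\in[z,z+\lambda]$. A *port* has no parents, and the data line may deliver an EPSP that peaks within $\delta$ of it. No other EPSP's arrive from $u$ or from the data line.

**Lemma 2.2** *The neuron $v$ fires only within $\delta$ of sites, and at most once per site. At a port it fires if and only if an EPSP is delivered, and then at the peak of that EPSP. At a gate it fires if and only if $X(y)\ge\kappa$, and then at the position $t\in[y-\lambda,y]$ that satisfies*

$$t+\lambda\,(X(t)-\kappa)=y. \tag{a}$$

**Proof.** We use induction along the time axis. The earlier firings of $v$ form a sparse set, so $0\le X\le1$ and $X$ is $2\Lambda$-Lipschitz. The peaks delivered by $u$ and the data line also form a sparse set. At distance at least $\delta$ from them the potential is at most $m_0+\omega<1$, so $v$ does not fire.

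Within $\delta$ of such a peak, all firings at earlier sites lie at least $2-6\rho$ in the past. The threshold is therefore 1 until $v$ fires. A second firing is excluded by $\tau_{ref}>2\delta$. This proves the claim for ports, where $X=0$.

At a gate, our choice of $\omega$ makes the potential strictly increasing on $[y-\delta,y]$ and strictly decreasing on $[y,y+\delta]$. On the first interval it equals

$$1+(1-\kappa\omega)S\,(t-y)+\omega\,(X(t)-\kappa).$$

This gives the firing condition and equation (a). Since $X\le1$, equation (a) implies $t\ge y-\lambda$. Thus $|t-z|\le\lambda\le\delta$. ∎

### 2.3 Gates

Let $X_0$ be the function $X$ in the case where all sites of the preceding row fire with offset 0. For a gate $z$ we place the peak from the pacemaker at

$$y=z+\lambda\,(X_0(z)-\kappa).$$

All our gates will have $\kappa\le X_0(z)\le1$, so that $y\in[z,z+\lambda]$. By (a), the offset $\zeta$ at $z$ is determined by

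$$\zeta+\lambda\,\big(X(z+\zeta)-X_0(z)\big)=0. \tag{b}$$

Put

$$a=\frac{\lambda A}{1+\lambda A},\quad b=\frac{\lambda B}{1-\lambda B},\quad s=\frac{\lambda S}{1+\lambda S},\quad s'=\frac{\lambda S'}{1-\lambda S'},\quad \mu=\frac{1+\lambda A}{1+\lambda A-\lambda B}.$$

Note that $0<a<1$ and $0<b\le1$. We use the following six gates. Here $\xi$ is the offset of the parent, or $\xi,\eta$ are the offsets of the left and right parent.

| Gate | Ages of the parents | Offset $\zeta$ |
|---|---|---|
| foot | any value in $[\rho,3\rho]$ | $a\xi$ |
| tail | $2-2\rho$ | $-b\xi$ |
| merge | $2-2\rho$ and $2\rho$ | $a\mu\,(\eta-\frac BA\xi)$ |
| ascent | $p-2\rho$ | $s\xi$ |
| descent | $p+2\rho$ | $-s'\xi$ |
| peak | $p$ | $s\,\xi_++s'(-\xi)_+$ |

To verify the table, note that the actual arguments of $\varepsilon$, both at $y$ and at $z+\zeta$, differ from the listed ages by at most $2\delta\le\rho/4$. Hence they lie in the linear pieces, and $X(y)>\kappa$. So these gates always fire.

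For a merge gate, (b) reads $\zeta+\lambda A(\zeta-\eta)+\lambda B(\xi-\zeta)=0$. Omitting one of the last two terms gives the foot and tail gates. The ascent and descent gates are the same with $S,S'$ in place of $A,B$. At a peak gate, $\zeta-\xi$ and $\xi$ have opposite signs, so the ascent formula applies for $\xi\ge0$ and the descent formula for $\xi\le0$.

Unless stated otherwise a foot gate uses the age $2\rho$, and thus lies at distance $h$ to the left of its parent. A tail gate lies at distance $h$ to the right of its parent.

Two further gates provide the discontinuity.

A *test gate* has one parent, of age $2-\kappa/B$. Here $y=z$ and $X(y)=\kappa+B\xi$. So **the test gate fires if and only if $\xi\ge0$**.

A *detector* has its parents in the same positions as a merge gate. Its right parent fires with offset 0. Its left parent is a test gate or a port, and may be silent. For this gate we compute $X_0$ from the right parent alone. The detector always fires. If the left parent is silent, then $\zeta=0$. If it fires with offset $\xi$, then (b) reads $\zeta+\lambda A\zeta+\lambda B(2\rho+\xi-\zeta)=0$, and hence

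$$\zeta\le-\chi_0,\qquad\text{where }\chi_0=\frac{\lambda B\rho}{1+\lambda A}>0. \tag{c}$$

Sites that may be silent will be used only as left parents of detectors, or will not be parents at all.

### 2.4 Modules and Their Composition

Call a row *wide* if its gaps are at least 3. A *module of depth $N$* consists of rows $0,\ldots,N$, where the first and last rows are wide and all their sites fire. Modules may be translated freely, since $L$ will be chosen at the end. A module *realizes* a map $F$ if every sufficiently small vector $\xi$ of offsets in row 0 produces the offsets $a^NF(\xi)$ in row $N$.

With this normalization, appending a row of foot gates does not change the realized map. A tail gate realizes multiplication by

$$Q=-\frac ba=-\frac BA\cdot\frac{1+\lambda A}{1-\lambda B}.$$

Let $\Gamma$ be the set of all $\gamma\ne0$ such that some module with one input site and one output site realizes $\xi\mapsto\gamma\xi$. It contains 1 and $Q$, and it is closed under multiplication.

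We consider maps $T:\mathbf R^k\to\mathbf R^l$ with $T(t\xi)=tT(\xi)$ for $t>0$ and $\|T(\xi)\|=O(\|\xi\|)$. Such a map is *available* if some module realizes $\gamma T$ for a positive $\gamma\in\Gamma$.

**Lemma 2.3**

*(i) Any wide row can be carried to any other wide row of the same size by foot and tail gates that multiply all offsets by $(ab)^m$, for some even $m$. This module realizes multiplication by $Q^m$.*

*(ii) Compositions of available maps are available. So is the application of an available map to a block of adjacent coordinates, with the other coordinates unchanged.*

*(iii) Let $K$ be the set of $g\in\mathbf R$ for which $\xi\mapsto g\xi$ is available. Then $K\setminus\{0\}$ is the multiplicative group generated by $\Gamma$.*

**Proof.** (i) A foot gate followed by a tail gate moves a site by any desired amount in $[-\rho,\rho]$ and multiplies its offset by $-ab=a^2Q$. Interpolate linearly between the two rows in an even number $m$ of such moves. All intermediate rows are wide, so every gate has only its intended parent.

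(ii) For a composition, join the two modules by (i) and use homogeneity. For a block, suppose that a module realizes $\gamma T$. Give each remaining coordinate its own module for multiplication by $\gamma$. Bring all these modules to the same depth with foot gates, and place them far apart in the correct order.

(iii) If $g\ne0$ lies in $K$, then $\gamma g\in\Gamma$ for some $\gamma\in\Gamma$. Conversely, let $g=\gamma_1/\gamma_2$ with $\gamma_1,\gamma_2\in\Gamma$. Then multiplication by $\gamma_1\gamma_2=\gamma_2^2\,g$ is realized, and $\gamma_2^2$ is a positive element of $\Gamma$. ∎

### 2.5 Exact Cancellation and Linear Maps

Consider the following three modules of depth 2. The type of each gate is determined by the positions of its parents.

| Module | Rows | Realized map |
|---|---|---|
| SPLIT | $\{0\},\ \{-h,h\},\ \{-2h,2h\}$ | $\xi\mapsto(\xi,Q^2\xi)$ |
| JOIN | $\{-2h,2h\},\ \{-h,h\},\ \{0\}$ | $(\xi,\eta)\mapsto\mu(\eta-\frac BAQ\xi)$ |
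| DIAMOND | $\{0\},\ \{-h,h\},\ \{0\}$ | $\xi\mapsto\mu(Q-\frac BA)\xi$ |

The factor of DIAMOND equals $Q\nu$, where

$$\nu=1+\frac1{1+\lambda A-\lambda B}.$$

Hence $K$ contains all integer powers of $Q$ and $\nu$. In order to balance the two inputs of JOIN we also need $B/A\in K$. This is the only place where the weights are tuned.

**Lemma 2.4** *There are arbitrarily small $\lambda>0$ for which $B/A=Q^{2m}\nu^n$ with integers $m,n$.*

**Proof.** The function $\log Q^2/\log\nu$ is real analytic in $\lambda\in(0,1/B)$ and tends to infinity as $\lambda\to1/B$. It therefore takes different values at two arbitrarily small points $\lambda_1<\lambda_2$. For large $m$, the values of the continuous function

$$\frac{\log(B/A)-m\log Q^2}{\log\nu}$$

at $\lambda_1$ and $\lambda_2$ differ by more than 1. So it takes an integer value $n$ between them. ∎

We fix such a $\lambda$, and with it the weights. If $A=B$, every small $\lambda$ will do, with $m=n=0$.

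**Lemma 2.5** *Every rational linear map is available, and so is $\xi\mapsto\xi_+$.*

**Proof.** SPLIT followed by a rescaling of its second output gives the copy map $\xi\mapsto(\xi,\xi)$. Since $\frac BAQ\in K$, rescaling the first input of JOIN gives $(\xi,\eta)\mapsto\mu(\eta-\xi)$. Applied to two copies of $\xi$, this yields 0.

Thus $\xi\mapsto(0,\xi)$ and $\xi\mapsto(\xi,0)$ are available. Following these maps by $(\xi,\eta)\mapsto\mu(\eta-\xi)$ shows that $\mu,-\mu\in K$. By Lemma 2.3, sums and differences of adjacent coordinates are now available, and $K$ is a field. In particular $K$ contains the rationals.

Adjacent coordinates can be exchanged by the linear version of the familiar planar crossover (see McColl, 1981):

$$(\xi,\eta)\mapsto(\xi,\xi,\eta,\eta)\mapsto(\xi,\xi+\eta,\eta)\mapsto(\xi,\xi+\eta,\xi+\eta,\eta)\mapsto(\eta,\xi).$$

A coordinate is deleted by omitting its gate from a row of foot gates. These operations generate all rational linear maps.

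Finally, the ascent and descent gates show that $s/a,\ s'/a\in K$. The peak gate realizes $f(\xi)=(s\xi_++s'(-\xi)_+)/a$, and

$$\xi_+=\frac{a}{s+s'}\Big(f(\xi)+\frac{s'}a\,\xi\Big).\qquad∎$$

### 2.6 Selection, Input and Output

**Lemma 2.6** *The map $\mathrm{SELECT}(\xi,\eta)=[\xi\ge0]\cdot\eta$ is available.*

**Proof.** By Lemma 2.5 the map

$$\Psi(\chi,\eta)=(\eta-\chi)_+-(-\eta-\chi)_+-\eta$$

is available. It has the value 0 if $\chi=0$, and the value $\eta$ if $\chi\le-|\eta|$.

We first pass from $(\xi,\eta)$ to $(\xi,0,\eta)$. This introduces a common positive factor, which we absorb into $\xi$ and $\eta$ as in Lemma 2.3(ii). We then send the first two coordinates through the rows

$$\{-1+\kappa/B,\ 3h\},\qquad\{0,\ 2h\},\qquad\{h\},$$

while $\eta$ passes through foot gates far away. The site 0 is a test gate, the site $2h$ is a foot gate with offset 0, and the site $h$ is a detector. By (c), the offset $\chi$ of the detector is 0 if $\xi<0$, and lies in $[-\lambda,-\chi_0]$ if $\xi\ge0$.

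By Lemma 2.3(i) there is a module for $\Psi$ whose input sites have the spacing of our two remaining sites. We insert $n$ rows of foot gates in front of it, so that it receives the offsets $(a^n\chi,\ a^{n+2}\eta)$. For large $n$ these lie in its range of validity. If $|\eta|\le\chi_0$, then

$$\Psi(a^n\chi,\ a^{n+2}\eta)=a^{n+2}\,[\xi\ge0]\cdot\eta .\qquad∎$$

For the input we use the same module, but we delete the coordinate $\xi$ and replace the test gate by a port. The data line delivers an EPSP at this port exactly when the input bit $i$ is 1. We obtain one module, READ, that makes $\eta\mapsto i\cdot\eta$ available for both values of $i$, with the same factor $\gamma$.

For the output we let a coordinate $\xi$ end in a test gate that is not the parent of any site. The other coordinates pass through two rows of foot gates far away. This module, WRITE, deletes $\xi$, and $v$ fires at its test gate if and only if $\xi\ge0$.

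### 2.7 The Global Construction

Let a linear machine be given. We represent a configuration by any positive multiple of $c=(e,r)$, where $e$ is the unit vector of the current state. Let $\sigma(c)$ be the sum of the state coordinates. This linear form is positive on all representations.

A *case* $C$ specifies a state, an input bit, and the signs of all forms $f_i$. In case $C$, the next configuration is $M_Cc$ for a rational matrix $M_C$, and the output is a bit $o_C$.

We apply READ once, to $\sigma(c)$. After that, every case is a conjunction of sign conditions on available quantities. From SELECT and the identity

$$[\xi>0]\cdot\eta=\eta-[-\xi\ge0]\cdot\eta$$

we obtain $\eta\mapsto[C]\cdot\eta$ by nesting. Hence one module computes both

$$\Phi(c)=\sum_C[C]\cdot M_Cc\qquad\text{and}\qquad\sum_C[C]\cdot(2o_C-1)\,\sigma(c),$$

and passes the second quantity to WRITE.

On some ball around 0, this module maps the offsets $c$ to $g\,\Phi(c)$ with a constant $g>0$. We append rows of foot gates until $g\sum_C\|M_C\|\le1$. We then return the sites to their original positions by Lemma 2.3(i), which does not increase $g$. Neither change restricts the ball, because foot and tail gates work for all offsets of size at most $\delta$. The resulting module maps the ball into itself.

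Let $N$ be its depth. We choose $L$ so large that a translate of the module fits into $(6,L-6)$, put $\Pi=NL$, and repeat the module forever. The sites of the very first row are ports. Through them the data line supplies a small positive multiple of the initial configuration. The peaks required at the gates form a sparse $\Pi$-periodic set that does not depend on the input. By subsection 2.1, $u$ produces them from a finite program.

By induction on $j$, the offsets in row $jN$ represent the configuration after $j$ steps. The port of READ determines $t_{in}$, and $J$ is the $\delta$-neighbourhood of the test gate of WRITE. This proves Theorem 2.1. ∎

Neither the delays nor the program depend on the initial register vector. If that vector ranges over a bounded set, the scale factor in the first row can also be fixed. This yields a single universal network.

**Corollary 2.7** *For every $d$ there is one oscillator pair with one program that simulates all $d$-tape Turing machines in real time. The machine is specified by the time of a single spike on the data line. Likewise, one pair with one program computes every function $\{0,1\}^*\to\{0,1\}^*$ for a suitable real time of one such spike.*

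**Proof.** As in subsection 2.10 of Maass, 1996, use a universal machine that finds the description of the simulated machine on an extra stack. For the second claim, let this stack hold an infinite table of the function. In both cases the stack is loaded with $r_2=1$ and $r_1\in[0,1]$, so only one initial offset varies. ∎

## 3 Two Synapses Do Not Suffice

In this section we consider the *triangular neuron*, given by

$$\varepsilon(x)=(1-|x-1|)_+,\qquad \Theta=\infty\text{ on }(0,1),\qquad\Theta=1\text{ elsewhere}.$$

It satisfies the basic assumptions with $A=B=S=S'=p=1$. For this neuron the construction of section 2 can be carried out with rational weights, delays and program times.

**Theorem 3.1** *Consider an SNN of triangular neurons with at most two synapses, arbitrary real weights and arbitrary delays. Suppose that it receives finitely many input spikes. Then every neuron either fires finitely often or has an eventually periodic spike train.*

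**Proof.** Neurons that cannot be reached from a cycle fire finitely often, and we discard them. Each remaining neuron has exactly one remaining predecessor, since a second predecessor would require a third synapse. What remains consists of cycles of length one or two, and possibly one neuron that is driven by a loop. All statements below refer to sufficiently late times.

*One synapse.* Suppose that a neuron is driven only by infinitely many spikes $s_n$ of one neuron, through a synapse with weight $w$ and delay $\Delta$. The gaps between the $s_n$ are at least 1, so the sum of their triangles is at most 1. If $w<1$, the neuron is silent.

Let $w\ge1$. Put $x_n=s_n+\Delta+1/w$, and let $U$ be the closed set of times at which the potential is at least 1. Every $x_n$ lies in $U$. Two overlapping triangles have opposite slopes, so the potential increases only while a single triangle is active. Hence every component of $U$ begins at some $x_n$. Furthermore $[x_{n-1},x_n]\subseteq U$ whenever $x_n-x_{n-1}=1$, because the two triangles then sum to 1 between their peaks.

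The neuron fires exactly once in $(x_n-1,x_n]$. It cannot fire twice there, and if it has not fired earlier in this interval, then it fires at $x_n$. We call this spike the *successor* of $s_n$. The intervals are disjoint, so the successor map is strictly increasing.

Call a spike *tight* if it occurs exactly one time unit after the preceding spike of the same neuron. Then the following hold.

- (i) The successor of a tight spike is tight. Indeed, if $s_n$ is tight and $t$ is the successor of $s_{n-1}$, then $t+1\in(x_{n-1},x_n]\subseteq U$.
- (ii) A spike that is not tight lies at the beginning of a component of $U$. In particular, if the successor of $s_n$ is not tight, then it occurs at $x_n$.

*A cycle.* Let $t_1<t_2<\ldots$ be the spikes of a neuron on a cycle that fires infinitely often. Let $D>0$ be the sum of $\Delta+1/w$ over the synapses of the cycle. Following successors once around the cycle leads from $t_n$ to a spike $t_{f(n)}\le t_n+D$. Since $f$ is strictly increasing, the integers $f(n)-n$ are non-decreasing. They are also at most $D$. Hence they are eventually equal to some integer $m$.

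By (i), $t_{n+m}$ is tight whenever $t_n$ is. By (i) and (ii), $t_{n+m}=t_n+D$ whenever $t_{n+m}$ is not tight.

If all late spikes are tight, the train has period 1. Otherwise $m\ge1$, and tightness is eventually constant on each residue class modulo $m$. For a late spike $t_n$ that is not tight, we have $t_{n+m}-t_n=D$. For a tight one, we have $t_{n+m}-t_n=t_{n+m-1}-t_{n-1}$. By induction, $t_{n+m}=t_n+D$ for all large $n$.

*A neuron driven by a loop.* If this neuron fires infinitely often, its set $U$ is eventually periodic, with finitely many components beginning in each period. Either all late spikes are tight, or by (ii) two late spikes occur at the same phase of that period. In the second case the train repeats from then on. ∎

**Corollary 3.2** *For triangular neurons, two neurons and three synapses are necessary and sufficient for simulating every Turing machine in real time.*

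**Proof.** Sufficiency is Theorem 2.1. A network with one neuron has at most one synapse, so it remains to exclude networks with at most two synapses. Take a machine that, on the input $000\ldots$, outputs infinitely many 1's with unbounded gaps. A simulating network receives only finitely many input spikes. By Theorem 3.1 its output train eventually has some period $D$.

For large $j$ we then have $o_j=1$ exactly when $j\Pi\bmod D$ lies in a fixed finite union of intervals of positive length. If $\Pi/D$ is rational, the set of these $j$ is periodic. Otherwise it has bounded gaps, by the minimality of irrational rotations. Both alternatives contradict the choice of the machine. ∎

## 4 Variations of the Construction

**One neuron with periodic input.** The pacemaker receives nothing from $v$, and its spike train is exactly periodic. It can therefore be replaced by an input line. Thus a single neuron with one arbitrarily weak excitatory self-synapse simulates every Turing machine in real time, if it receives a suitable periodic spike train in addition to its data. The finiteness of the input in Theorem 3.1 is therefore essential.

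**Bounded delays and no self-synapses.** Suppose that all delays must lie in a given interval $[\Delta_{\min},\Delta_{\max}]$ of positive length, as in section 2 of Maass, 1996. By subsection 2.1, a chain of neurons joined by synapses of weight 1 transmits every sparse train without distortion. Such chains provide every sufficiently large total delay, and $L$ may be increased freely. Hence both self-synapses can be replaced by chains whose last edge carries the original weight. Further chains produce the program and the first row from a single start spike, and a change of $\Delta_{u,v}$ or of the input delay only shifts the required spike times. So for the EPSP's and thresholds considered here, inhibition remains unnecessary when delays are bounded.

## 5 Conclusion

A pacemaker and one further oscillator can simulate any multitape Turing machine in real time, and more generally any linear machine. The weights do not depend on the simulated machine. Its wiring diagram is expressed by two delays and a finite spike train. For the triangular neuron the transition is sharp: with two synapses every spike train is eventually periodic or finite, and with three the network is universal.

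Like Maass's theorem, ours concerns the noise-free model with exact timing. Our offsets shrink exponentially with the number of steps, so the required precision grows with time, whereas his grows only with space. Our construction also reads one EPSP at two successive firings. Unlike his, it therefore does not survive a reset that erases all earlier EPSP's at each firing. We leave open the minimal size of a universal network with such a reset, or with an EPSP whose peak is smooth.
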